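# Tight Lower Bounds on Pure Dynamic Programming for Optimized Rectilinear Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far dynamic programming can be pushed in computing rectilinear regions for two-dimensional association rules. For M tuples on an N × N grid, Yoda, Fukuda, Morimoto, Morishita, and Tokuyama obtained a region of maximum gain in O(N³) time, and an exact optimized-confidence region in O(N³M) time.

We prove matching lower bounds for *pure* dynamic programs. These are fixed systems of (max, +) recurrences that must be valid for all real pixel gains, and we let them use any integer linear combination of the gains for free. For every ρ ≥ 1, approximating the maximum gain within a factor ρ takes Θ(N² + N³/ρ) operations in this model. Thus no constant-factor approximation is subcubic, and cutting the grid into blocks is an optimal way of trading accuracy for operations. Maximizing the gain exactly under a minimum-support constraint takes Θ(N³M) operations in the worst case, whenever M is a multiple of N² and is polynomially bounded in N. With one tuple per pixel this is Θ(N⁵). The bounds rest on no complexity assumption. They do not apply to algorithms that branch on the gains or subtract computed maxima.

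## 1 Introduction

A rule that relates two numeric attributes to a Boolean one can be displayed as a region in the plane. The class of permitted regions determines both how well such a rule predicts and how much it costs to find. This paper is about the cost.

### Optimized Rectilinear Regions

Suppose that the M tuples of a database are distributed over an N × N grid. A pixel p receives u_p tuples, of which h_p meet an objective condition. The *support* of a region is the number of tuples in it, and its *confidence* is the fraction of these that meet the condition. A region is *ample* if its support reaches a given threshold S.

Yoda et al. (1997) proposed the use of *rectilinear* regions: connected regions that meet every row and column in an interval. They gave two bounds.

1. For given pixel *gains* g_p, such as h_p − τu_p, a rectilinear region of maximum total gain can be found in O(N³) time. This is the subroutine of their hand-probing method.
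2. An ample rectilinear region of maximum confidence can be found exactly in O(N³M) time.

The second task can also be expressed through gains. Some ample region has confidence at least θ if and only if the maximum gain of an ample region is nonnegative for g_p = h_p − θu_p.

### Pure Dynamic Programming

The O(N³) algorithm fills tables by taking maxima and by adding or subtracting sums of pixel gains. Which entries it combines does not depend on the gains. We call such an algorithm *pure*, and formalize it as a (max, +) circuit in Section 2.

A pure algorithm need not sweep the columns. It may divide the grid recursively, follow the boundary of the region, or share subproblems between distant parts of the grid. It is natural to ask whether any such reorganization helps, particularly if an approximate answer is acceptable.

### Main Results

We answer both questions up to constant factors, for pure algorithms that are valid for all real gains.

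- **Maximum gain (Theorem 4.1).** For every ρ ≥ 1, possibly depending on N, the least number of operations needed to approximate the maximum gain within a factor ρ is Θ(N² + N³/ρ).
- **Maximum gain of an ample region (Theorem 5.1).** Let M = μN², where μ is a positive integer bounded by a fixed power of N. There are pixel supports, with the same total in every row and column, for which Ω(M) different thresholds each require Θ(N³M) operations for an exact answer. The algorithm may be tailored to the supports and the threshold.

In particular, a pure algorithm that saves a factor N^ε over the cubic bound must lose a factor Ω(N^ε) in gain.

Both proofs use the fact that two regions built from the same table entry can exchange the parts that this entry controls. If both regions are to stay rectilinear, their boundaries must be closely related. For approximation, we string many hard pieces together and make it unprofitable to connect imperfect copies of them. For ample regions, we show that one step of the computation must account for three boundary positions and a partial support at the same time.

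These are bounds on a method. They say nothing about algorithms that choose what to evaluate by comparing values, as matrix searching does. They also do not cover algorithms that use min gates, subtract computed maxima, or work only for a bounded range of gains.

### Related Work

Optimized two-dimensional rules were introduced by Fukuda et al. (1996) for rectangles and x-monotone regions. For n weighted points in general position, a rectilinear convex hull of maximum weight can be found in O(n³) time (González-Aguilar et al. 2021), and this was recently improved to O(n² log² n) (Fernández Goycoolea et al. 2026). We know of no earlier circuit lower bound for rectilinear regions of a grid, exact or approximate.

For rectangles, Backurs, Dikkala, and Tzamos (2016) derived a cubic lower bound from the hypothesis that all-pairs shortest paths needs essentially cubic time. That hypothesis has since been refuted (Alman & Vassilevska Williams 2026). Our bounds do not depend on it.

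We follow the approach of Jerrum and Snir (1982), who analyze a semiring circuit through the set of solutions it produces; see also Jukna (2016). Jukna and Seiwert (2020) proved lower bounds for approximating circuits with nonnegative weights, and Jukna, Seiwert, and Sergeev (2020) studied negated inputs. Lemmas 2.1 and 2.2 adapt standard facts from this line of work.

Closest to our proofs are the bounds of Korhonen (2021) and of Kluk and Nederlof (2025) for graph problems in terms of treewidth and pathwidth. Like the latter, we walk down from the output and charge each solution to a gate or wire. The invariant in Lemma 4.3 is modeled on the robber's strategy on a cycle in the game of Seymour and Thomas (1993). What is new here is the geometry of the hard regions, the amplification and direct-sum arguments that give the whole trade-off, and the joint treatment of boundary and support.

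## 2 Regions and Circuits

### Pixel Regions

**Definition 2.1** The grid is G = {0, …, N−1}². The pixel (x, y) lies in column x and row y, and all intervals are intervals of integers. Two pixels are *adjacent* if they share a side. A set of pixels is a *rectilinear region* if it is connected and meets each row and each column in an interval, possibly empty. We count the empty set as a region, and identify a region with its 0/1 vector. ∎

For gains g ∈ ℝ^G, write g(P) = Σ_{p∈P} g_p, and define the support u(P) likewise. Let OPT(g) be the maximum of g(P) over all rectilinear regions. For 1 ≤ S ≤ M, let OPT_{u,S}(g) be the maximum over those with u(P) ≥ S.

### Circuits

**Definition 2.2** A *circuit* is a directed acyclic graph with a designated output node. Each input node holds a function a·g + c, where a ∈ ℤ^G and c ∈ ℝ are arbitrary. Every other node is a *gate*, which takes either the maximum or the sum of two predecessors. The *size* is the number of gates. A circuit with output f is a *ρ-approximation* if OPT(g)/ρ ≤ f(g) ≤ OPT(g) for all g ∈ ℝ^G. ∎

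We associate a finite set X_v ⊆ ℤ^G with each node v. It is {a} at an input, X_w ∪ X_{w′} at a max gate with predecessors w and w′, and {a + a′ : a ∈ X_w, a′ ∈ X_{w′}} at a sum gate. The vectors in the set X_out of the output node are said to be *produced*.

Setting all constants c to zero replaces f(g) by the limit of f(λg)/λ as λ → ∞. This preserves both exactness and the approximation guarantee. We may therefore assume that f(g) = max{a·g : a ∈ X_out}.

**Lemma 2.1** *Let 𝓕 be a nonempty family of regions. If f(g) ≤ max_{P∈𝓕} g(P) for all g, then X_out ⊆ 𝓕. If equality holds for all g, then X_out = 𝓕.*

**Proof:** By the separating hyperplane theorem, X_out lies in the convex hull of 𝓕. The only integer points of this hull are the members of 𝓕. For the second claim, each P ∈ 𝓕 is the unique maximizer for the gains that are +1 on P and −1 elsewhere. ∎

Hence all the circuits that we consider produce only rectilinear regions.

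### Exchanging Parts of Regions

**Definition 2.3** The *scope* W_v of a node v is the set of pixels on which the vectors of X_v do not all agree. A scope *splits* a set if it contains some but not all of its elements.

A region P *passes through* v if P ∈ δ + X_v ⊆ X_out for some δ ∈ ℤ^G. A *wire* (v, w) consists of a gate v and one of its predecessors w. Such a region P *uses* the wire if v is a sum gate, or if v is a max gate and P ∈ δ + X_w. When v is a max gate, the pixels of W_v ∖ W_w are *frozen* on the wire. ∎

Inputs have empty scope, and every produced region passes through the output.

**Lemma 2.2**

(a) *A region passing through a gate uses at least one of its wires, and a region using (v, w) passes through w. We have W_w ⊆ W_v, and the scope of a sum gate is the union of the scopes of its predecessors.*

(b) *If P and Q pass through v, then the two* hybrids *(P ∖ W_v) ∪ (Q ∩ W_v) and (Q ∖ W_v) ∪ (P ∩ W_v) are produced.*

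(c) *All regions that use a wire agree on its frozen pixels.*

**Proof:** Part (a) follows from the definitions. At a sum gate, we absorb the summand of the other predecessor into δ.

For (b), write P = δ + a and Q = δ′ + a′ with a, a′ ∈ X_v. If p ∈ W_v, then coordinate p takes exactly the values 0 and 1 on δ + X_v. Hence δ_p is minus the minimum of coordinate p on X_v, and so is δ′_p. If p ∉ W_v, then a_p = a′_p. The produced vector δ + a′ therefore agrees with Q on W_v and with P elsewhere. The other hybrid is symmetric.

For (c), write P = δ + a with a ∈ X_w. If p ∈ W_v ∖ W_w, then both δ_p and a_p depend only on the wire. ∎

A pixel lies in as many of the two hybrids as of the two regions P and Q. The following lemma is our main geometric tool.

**Lemma 2.3** *Let P and Q pass through v. Suppose that a row or column ℓ meets each of them in a nonempty interval with even endpoints. If p and q are adjacent pixels of ℓ in P ∖ Q, then W_v does not split {p, q}.*

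**Proof:** Otherwise one hybrid contains p but not q, and the other contains q but not p. The interval Q ∩ ℓ lies on one side of {p, q}, say the side of p.

If P and Q share a pixel of ℓ, then the second hybrid contains that pixel and q. It omits p, which lies between them, so it is not rectilinear.

If they share none, then by parity some pixel between the two intervals belongs to neither region, and hence to neither hybrid. One hybrid contains a pixel of Q ∩ ℓ. It also contains p or q, so it is not rectilinear. ∎

## 3 Algorithms for Optimized Rectilinear Regions

The bounds in the first theorem are those of Yoda et al. (1997). We include a proof to show that they are attained in our model.

**Theorem 3.1** *OPT has a circuit of size O(N³). For all u and S, OPT_{u,S} has a circuit of size O(N³M).*

**Proof:** A nonempty rectilinear region is the same as a sequence of intervals in consecutive columns such that neighbors overlap, the tops first rise and then fall, and the bottoms first fall and then rise, all in the weak sense.

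Build an acyclic graph whose vertices record a column i, a nonempty interval I, a bit for each end of I, and a stage, "shrink" or "grow".

- In the shrink stage, an arc may set a bit, delete a pixel at an end whose bit is set, or move to the grow stage.
- In the grow stage, an arc may add a pixel at an end whose bit is not set.
- From the grow stage, arcs of weight g({i} × I) lead to the sink and to the shrink stage of column i+1, with the same interval and bits.
- The source has an arc to each grow vertex with neither bit set.

All other weights are zero. The source-sink paths describe exactly the nonempty rectilinear regions, and there are O(N³) arcs. The longest-path recurrence, followed by a maximum with 0, is the first circuit. For the second, we also record the support accumulated so far, and enter the sink only with support at least S. ∎

**Theorem 3.2** *For every ρ ≥ 1 there is a ρ-approximation of size O(N² + N³/ρ).*

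**Proof:** By Theorem 3.1 we may assume that ρ ≥ 9. Put B = min(N, ⌊ρ/9⌋), and cut G into B × B blocks of side at most ⌈N/B⌉. Compute the exact optimum inside each block. In each column of blocks, compute the best run of whole blocks by the recurrence t_j = max(t_{j−1}, 0) + g(block j). Output the largest value found. The size is O(N³/B).

Let P be optimal. Its boundary consists of four monotone staircases, each entering fewer than 2B blocks. Thus P covers fewer than 8B blocks partially.

The intersection of P with a block is rectilinear. Indeed, the columns in which P meets the rows of the block are consecutive. For two neighboring such columns, their intervals and the row range of the block intersect pairwise, and so have a common point.

The wholly covered blocks form at most B runs. Hence P is partitioned into at most 9B ≤ ρ regions that the circuit considers, and one of them has gain at least g(P)/ρ. ∎

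## 4 Lower Bound for Optimized-Gain Regions

**Theorem 4.1** *For all N ≥ 1 and ρ ≥ 1, the minimum size of a circuit that is a ρ-approximation is Θ(N² + N³/ρ), with absolute implied constants.*

Fix a ρ-approximation of size σ. Taking all gains to be −1 shows that it produces the empty region. Changing one gain to +1 shows that it produces each single pixel.

Process the nodes in topological order, and consider the linear span of all differences of two vectors from the same set X_v. A sum gate does not enlarge the span, and a max gate adds at most one dimension. The final span is ℝ^G, so σ ≥ N².

Put L = ⌈16ρ⌉ and n = ⌊N/(24L)⌋. If n = 0, then N³/ρ = O(N²) and we are done. Assume that n ≥ 1. We will show that σ = Ω(L²n³).

### Beads and Chains

**Definition 4.1** Let s = 4n + 2. For 0 ≤ d, j < L, the j-th *cell* of the d-th *diagonal* is the square ((3d+j)s, js) + [0, s]². Consecutive cells of a diagonal share one corner pixel, called a *joint*. Within a cell we use local coordinates, and call [1, s−1]² its *interior*.

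Let x, y ∈ {2, 4, …, 2n} and z ∈ {2n+2, 2n+4, …, 4n}. The *bead* with these three parameters is the rectangle [x, z] × [y, z] together with the two *tails*

(0,0) → (0,y) → (x,y) and (z,z) → (s,z) → (s,s),

where arrows denote straight segments of pixels. Its *probes* are

π_x = (x, 2n+1), π_y = (1, y), π_z = (s−1, z).

The *bypass* is the path (0,0) → (s,0) → (s,s). A *chain* is obtained by placing a bead or the bypass in every cell of one diagonal. ∎

```
. . . . . . . . . . #
. . . . . . . . . . #
. . . . # # # # # Z #
. . . . # # # # # . .
. . . . # # # # # . .
. . . . X # # # # . .
. . . . # # # # # . .
. . . . # # # # # . .
# Y # # # # # # # . .
# . . . . . . . . . .
# . . . . . . . . . .
```
Figure 1: The bead with (x, y, z) = (4, 2, 8) for n = 2, and its three probes

The cells fit in G because 4Ls ≤ N. Pixels of different diagonals are neither equal nor adjacent. Every chain is rectilinear.

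We first show that an approximation must reproduce most beads exactly. Call a bead of a chain R *kept* if it is contained in some produced region P ⊆ R.

**Lemma 4.1** *In every chain, at most 4ρ beads are not kept.*

**Proof:** Suppose that k ≥ 1 beads of R are not kept. In each of them, give gain +1 to the corners (x, z) and (z, y), and gain −1 to (1, y). Give gain 0 to the rest of R, and gain −2k to every pixel outside R. Since g(R) = k, some produced region P has g(P) ≥ k/ρ > 0. In particular, P ⊆ R.

Consider those of the k beads in which P has a pixel of nonzero gain. The first and the last contribute at most 2 each to g(P). Since P is connected, it crosses each of the others from joint to joint. It therefore contains both tails, including (1, y), (x, y), and (z, z). If it also contained both (x, z) and (z, y), it would contain the whole rectangle, and the bead would be kept. Each of these beads thus contributes at most 0. Hence k/ρ ≤ 4. ∎

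### A Single Cell

Fix a cell C. A produced region P *shows* a bead, or the bypass, in C if P is contained in a chain and P ∩ C equals that bead or bypass. Each row and column through the interior of C then meets P in a nonempty interval with even endpoints. Lemma 2.3 gives the following rule.

(∗) *If P and Q pass through v and each shows a bead or the bypass in C, then W_v does not split two adjacent interior pixels of C that lie in P ∖ Q.*

**Lemma 4.2** *For each node v, we can declare at most two values of each parameter* special *so that the following holds. If P passes through v and shows a bead in C, then W_v does not split the probes of those parameters of the bead that are not special.*

**Proof:** Let 𝓑 be the set of beads shown in C by regions passing through v. Let x\* be the least value in {2, 4, …, 2n} such that all beads of 𝓑 with first parameter above x\* have the same second parameter. Call that second parameter y\*, if there are such beads. The special values are:

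- x\* and the largest first parameter in 𝓑;
- y\* and the largest second parameter in 𝓑;
- the two smallest distinct third parameters in 𝓑, as far as they exist.

Let P show the bead (x, y, z). For each pair of nonspecial parameters, we join their probes by a path in this bead such that any two consecutive pixels are both avoided by some member of 𝓑. Rule (∗) then proves the lemma.

*The pair x, z.* Take the path π_x → (x, z) → π_z. A bead with a larger first parameter meets column x only in a row at most 2n, so it avoids the vertical part. A bead with a smaller third parameter meets row z only at (s, z), so it avoids the horizontal part.

*The pair y, z.* Take the path π_y → (z, y) → (z, z) → π_z. A bead with a larger second parameter meets row y only at (0, y), so it avoids the first part. The last part is handled as before. There are beads with two distinct third parameters z′, z″ < z, and they meet column z only at (z, z′) and (z, z″), respectively. Since z′ and z″ are even, two adjacent pixels cannot include both of these.

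*The pair x, y.* Take the path π_y → (x, y) → π_x. Since neither x nor y is special, x < x\*. By the minimality of x\*, there are two beads with first parameters above x and distinct second parameters y′, y″. In columns 1, …, x they occupy only row y′ and only row y″, respectively. Two adjacent pixels cannot meet both of these even rows. ∎

**Definition 4.2** A *step* is a sum gate with both its wires, or a max gate with one of its wires. Its *nodes* are the ends of these wires. A region *takes* the step if it uses these wires.

A value of a parameter is *marked* for the step and the cell C if either of the following holds:

- it is special at a node of the step;
- some region takes the step and shows in C a bead with that value, and the corresponding probe is frozen on the wire of the step. ∎

The second clause marks at most one value of each parameter. Indeed, by Lemma 2.2(c), two beads of this kind contain each other's probe, which forces their values to be equal. Thus each parameter has at most six marked values.

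**Lemma 4.3** *If P shows a bead in C, then P takes a step such that*

(i) *all three parameters of the bead are marked, and*

(ii) *either a probe of the bead is frozen on the wire of the step, or the scope of a node of the step splits the three probes.*

**Proof:** Call a node v *live* if P passes through v, W_v contains at least one probe, and W_v contains the probe of every parameter that is not special at v. The output is live, because P and the empty region are both produced. No input is live.

Let v be the first live node in topological order, and choose a step at v that P takes. No predecessor of v is live.

Suppose that some parameter is unmarked. Its probe lies in W_v and is not frozen, so it lies in W_w for a predecessor w in the step. The parameter is not special at w, so w is live by Lemma 4.2. This contradiction proves (i).

Suppose that (ii) fails. Then W_v contains all three probes, and the scope of some predecessor in the step contains one of them, hence all three. That predecessor is live, which is again a contradiction. ∎

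### Combining the Cells

By Lemma 4.3, one step accounts for at most 6³ = 216 beads of a cell. It remains to show that a step cannot do this work for many cells at once.

For every chain R and every cell C in which R has a kept bead, fix a produced region P ⊆ R containing that bead. Then fix a step as in Lemma 4.3. We give the pair (R, C) a *label*, consisting of this step and a reason for (ii). The reason is either the word "frozen" or a node whose scope splits the probes.

There are at most 6σ labels. Let J(λ) be the set of cells C such that (R, C) has label λ for some R.

**Lemma 4.4** *If (R, C) has label λ, then all cells of J(λ) lie on the diagonal of R. Moreover, R has a bead in each of them, except possibly the first and the last.*

**Proof:** Let P be the region fixed for (R, C). For every other cell C′ ∈ J(λ), let P′ be the region fixed for some pair (R′, C′) with label λ.

Suppose that the reason is "frozen". Then P′ contains a frozen interior pixel of C′. By Lemma 2.2(c), so does P, and hence R has a bead in C′.

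Suppose that the reason is a node w. Each of the two hybrids of P and P′ at w contains a probe in C and a probe in C′. The hybrids are connected and lie in R ∪ R′. Therefore C and C′ are on the same diagonal, and both hybrids contain every joint between C and C′. A pixel in both hybrids belongs to P. Applying this to the first and last cells of J(λ), we see that P contains every joint between those two cells.

Now let C′ ≠ C be a cell of J(λ) other than the first and the last. If R had the bypass in C′, then the connected region P would show the bypass there. The interior pixels of the bead of P′ in C′ form a connected set, which is disjoint from the bypass and includes the three probes. By (∗), applied in C′, the scope W_w would not split these probes. This contradicts the label of (R′, C′). ∎

**Proof of Theorem 4.1:** The upper bound is Theorem 3.2. For the lower bound, choose a random chain on every diagonal. Independently, each cell receives the bypass with probability 1/2, and otherwise a uniformly random bead. By Lemma 4.1, the expected total number of kept beads is at least L(L/2 − 4ρ) ≥ L²/4.

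Fix a label λ, and put j = |J(λ)|. For the bead in a given cell of J(λ) to receive λ, it must be one of at most 216 beads. This has probability at most 108/n³. By Lemma 4.4, at least j − 3 other specified cells must also hold beads. The expected number of beads receiving λ is therefore at most

j · 2^{−max(0, j−3)} · 108/n³ ≤ 324/n³.

Summing over the labels gives L²/4 ≤ 6σ · 324/n³. Hence σ ≥ L²n³/7776 = Ω(N³/ρ). ∎

## 5 Lower Bound for Ample Regions

**Theorem 5.1** *Fix κ ≥ 0, and let N be sufficiently large in terms of κ. Let μ be an integer with 1 ≤ μ ≤ N^κ, and put M = μN². There are integer supports 1 ≤ u_p ≤ 2μ − 1, with sum μN in every row and column, such that for Ω(M) integer thresholds S the minimum size of a circuit computing OPT_{u,S} is Θ(N³M). The implied constants depend only on κ.*

For μ = 1 every pixel holds one tuple. The range N² ≤ M ≤ N³ considered by Yoda et al. corresponds to κ = 1.

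### Test Regions

We use the constants

d = ⌈κ⌉ + 1, r = d + 3, D = 2d + 7, K = 5Dr.

Put n = ⌊N/(12(K+2))⌋. Then n = Θ(N), and n^d ≥ μ for large N.

Divide the indices 1, …, K into 5D *groups* of r consecutive indices. For 1 ≤ i ≤ K+1, let ℓ_i = 4n + 2 if i is the third index of a group, and let ℓ_i = 4n otherwise. Put

A_0 = 2, A_i = A_{i−1} + ℓ_i, m = A_{K+1} + 2n.

All these numbers are even, and 2(m+1) ≤ N.

**Definition 5.1** For 0 ≤ i ≤ K+1, let

x_i = A_i + 2ξ_i and y_i = A_i + 2η_i.

The variables ξ_i and η_i are uniform on {0, …, n−1}. All indices of a group share one variable ξ, and otherwise the variables are independent. Write a = x_{K+1} and b = y_0. The *test region* T is the union of the cross

([0, m] × {b}) ∪ ({a} × [0, m])

and the rectangles [x_{i−1}, a] × [b, y_i] for 1 ≤ i ≤ K+1. ∎

Thus T is a cross with a staircase in its upper left quadrant. It is rectilinear, and it meets every row and column of [0, m]² in a nonempty interval with even endpoints. Lemma 2.3 therefore applies to any two test regions that pass through a common node.

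**Definition 5.2** Let c_0 = (0, b), c_{K+2} = (a, m), and c_i = (x_{i−1}, y_i) for 1 ≤ i ≤ K+1. For 0 ≤ i ≤ K+1, *elbow* i is the path c_i → (x_i, y_i) → c_{i+1}. There are three further elbows:

(a,m) → (a,b) → (m,b), (m,b) → (a,b) → (a,0), (a,0) → (a,b) → (0,b).

The turning point of an elbow is its *apex*. Together the elbows form a closed walk. The 5D + 1 *markers* c_1, c_{r+1}, c_{2r+1}, …, c_{K+1} cut this walk into 5D + 1 *links*. The elbows of each group form one link, and the five remaining elbows form the *closing* link. ∎

Each apex is uniform on n² positions. Apexes in different links depend on disjoint sets of variables. Each elbow lies on the boundary of an open quadrant at its apex that is disjoint from T. For elbow i, this quadrant is {x < x_i, y > y_i}.

**Lemma 5.1** *Fix a node v and one of the elbows. Among the test regions that pass through v and in which W_v splits this elbow, the apex takes fewer than 2n positions.*

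**Proof:** The n² positions lie on 2n − 1 lines parallel to the bisector of the quadrant. Suppose that two such regions have distinct apexes on the same line. Then the elbow of one lies in the open quadrant of the other, and so is disjoint from the other region. By Lemma 2.3, that elbow is not split, a contradiction. ∎

### Choice of Supports

If i is the (3+j)-th index of a group, where 1 ≤ j ≤ d, let e_i = n^{j−1} mod μ. For all other 1 ≤ i ≤ K, let e_i = 0. For a column x ∈ [0, m], put e(x) = e_i if x = A_{i−1} + 2n for some 1 ≤ i ≤ K, and e(x) = 0 otherwise.

For (x, y) ∈ [0, m]², assign support

- μ + e(x) to the pixels (x, y) and (x+m+1, y+m+1);
- μ − e(x) to the pixels (x+m+1, y) and (x, y+m+1).

All remaining pixels have support μ. These supports satisfy the conditions of Theorem 5.1.

The *dial* of a group consists of its variables η_i other than the first. Such a variable affects only the columns x_{i−1}, …, x_i − 1, in which T has the interval [b, y_i]. There are exactly ℓ_i of these columns, and they always include column A_{i−1} + 2n. Define the *reading* of the dial by

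φ = Σ (μℓ_i + e_i) η_i,

where the sum is over the dial. Then u(T) − 2φ does not depend on that dial.

**Lemma 5.2** *The reading of a dial takes any given value with probability at most 2/(μn²).*

**Proof:** Number the indices of the group 1, …, r. Modulo μ, the reading equals Σ_{j=1}^{d} n^{j−1}η_{3+j}. This sum is uniform on {0, …, n^d − 1}, so it has a given residue with probability at most ⌈n^d/μ⌉/n^d ≤ 2/μ.

Once η_4, …, η_r are fixed, the reading determines 2nη_2 + (2n+1)η_3. That number determines η_3, by reduction modulo 2n, and then η_2. This gives the further factor 1/n². ∎

Consequently u(T) takes each value in {1, …, M} with probability at most 2/(μn²). The values of probability below 1/(2M) have total probability below 1/2. Hence at least μn²/4 = Ω(M) thresholds S satisfy

Pr[u(T) = S] ≥ 1/(2M). (1)

### Counting the Regions Served by a Wire

**Proof of Theorem 5.1:** The upper bound is Theorem 3.1. Fix S satisfying (1), and a circuit of size σ for OPT_{u,S}. By Lemma 2.1, it produces exactly the ample rectilinear regions. We assign each test region T of support S to a wire, and bound the probability assigned to any one wire.

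*Choosing the wire.* Every marker of T lies in the scope of the output. To see this, delete from G all pixels that are both weakly to the left of the marker and weakly above it. The result is rectilinear and contains all of T except the marker. It also contains the last column of G, which is disjoint from T and has support μN ≥ 2μ. It is therefore ample, and it differs from T on the marker.

Let v be the first node in topological order through which T passes and whose scope contains more than 2D markers of T. It is a gate. Assign T to a wire (v, w) that it uses. If v is a sum gate, choose for w a predecessor whose scope contains the most markers. In either case, W_w contains at most 2D markers.

Color a pixel *inner* if it is in W_w, *middle* if it is in W_v ∖ W_w, and *outer* otherwise. Call an elbow or a link *broken* if it has more than one color. A broken link contains a broken elbow, and that elbow is split by W_v or W_w. By Lemma 5.1, its apex lies in a set of fewer than 4n positions determined by the wire and the elbow.

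Now fix the wire. The regions assigned to it fall into three cases. In each case we specify certain markers, elbows, or groups. There are only O(1) ways of doing so, because K is a constant.

*Case 1: v is a max gate and at least D markers are frozen.* Specify the indices of D frozen markers. Suppose that c_i is frozen for both T and T′. By Lemma 2.2(c), each region contains the marker c_i of the other. Since x_{i−1} < x′_i and T′ avoids the quadrant of its elbow i, we have y_i ≤ y′_i. By symmetry, y_i = y′_i. Thus D of the variables η_i are determined, and the probability is at most n^{−D}.

*Case 2: at least D links are broken.* Specify D broken elbows in different links. Their apexes are independent, so the probability is at most (4/n)^D.

*Case 3: neither of these holds.* We claim that at least D + 1 markers are inner and at least D + 1 are outer.

- At a sum gate, W_w contains at least half of the markers in W_v. Also W_v contains at most 4D markers, since each predecessor has at most 2D in its scope.
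- At a max gate, fewer than D markers are middle. Hence more than D are inner, and W_v contains fewer than 3D.

This proves the claim. At least one marker is middle, by the choice of v. All three colors thus occur on the cyclic sequence of markers, so at least three links are broken.

Each marker begins one link. At most D − 1 links are broken, and only one is the closing link. Therefore the link of some group is entirely inner, and the link of some other group is entirely outer. Specify these two groups, and three broken elbows in different links.

Fix all variables except the dials of the two groups. This fixes the apexes of the three elbows, and they lie in their permitted sets with probability at most (4/n)³.

Let T and T′ be two regions assigned to the wire that have this specification and these fixed variables. We show that their two readings agree. The hybrids of T and T′ at w are both ample, and their supports add up to 2S. Each therefore has support exactly S, which gives

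u(T ∩ W_w) = u(T′ ∩ W_w). (2)

A pixel p ∈ T ∖ T′ lies in a column controlled by a variable η_i of one of the two dials. The vertical segment from p up to row y_i lies in T ∖ T′ and ends on elbow i of T. By Lemma 2.3, p ∈ W_w if and only if i belongs to the group whose link is inner. The same holds for the pixels of T′ ∖ T.

Equation (2) thus says that T and T′ have the same reading on the inner dial. Since u(T) = u(T′), they also have the same reading on the outer dial. The two dials are independent, so by Lemma 5.2 the probability for this specification is at most

(4/n)³ · (2/(μn²))² = O(n^{−7}μ^{−2}).

*Summing over the wires.* Since n^{−D} = n^{−7}n^{−2d} ≤ n^{−7}μ^{−2}, the bound of Case 3 covers Cases 1 and 2 as well. There are at most 2σ wires, so (1) gives

1/(2M) ≤ O(σ n^{−7} μ^{−2}).

As n = Θ(N) and M² = μ²N⁴, we conclude that σ = Ω(N⁷μ²/M) = Ω(N³M). ∎
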